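\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Beta}{\mathrm{Beta}}
\newcommand{\Gam}{\mathrm{Gamma}}

\title{Finite-sample coverage of posterior bounds for mixture weights\\ in the presence of nuisance parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The posterior of the weight in a mixture of two known components can be computed exactly, and simulations suggest that its credible bounds cover well in small samples. We prove a finite-sample coverage theorem that allows any number of nuisance parameters. The data consist of independent strata of four kinds: Poisson processes with an arbitrary known background and signal shape, two-groups samples in which the null-favouring observations are only counted, control counts, and measurements with log-concave error. Under explicit priors, the posterior upper bound for any suitably signed linear combination of the parameters has at least nominal coverage. This holds for every sample size and at every value of the nuisance parameters, not merely on average over them. As a consequence, the flat-prior upper limit on a rare signal with an unknown, separately measured efficiency never undercovers, whether the analysis is single-channel, multichannel or unbinned. We also obtain guaranteed intervals for arbitrary contrasts of prevalences, including the melded intervals for two proportions, and for a mixture weight whose components are learned from labelled samples. The proof represents each stratum by a random increasing sequence of posteriors, and shows that two such sequences can be merged into one along a random lattice path.
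\end{abstract}

\section{Introduction}

Consider $M$ independent strata, the $m$-th of which carries one unknown real parameter $\theta_m$. In the leading case a stratum mixes a known null component $g$ with a known signal component $f$, and $\theta_m$ is the amount of signal. \citet{Mesh2026} computes the posterior of such a weight exactly. He argues from simulations that its main practical merit is calibration when samples are small and signals are rare.

The quantity that is finally reported, however, often involves several strata. For example:
\begin{enumerate}
\item \textbf{Searches for rare signals.} The target is a signal rate divided by an efficiency that is measured in a separate experiment.
\item \textbf{Stratified prevalence.} The target is a weighted average of mixture weights, or the difference between two of them.
\item \textbf{Unknown components.} The target is one mixture weight, but $f$ and $g$ are known only through labelled samples.
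\end{enumerate}
Each problem has nuisance parameters, and a frequentist needs coverage at their true values. The available evidence on coverage is of three kinds.
\begin{itemize}
\item The theory of probability matching priors allows nuisance parameters, but it is asymptotic \citep{WP1963,Peers1965}.
\item Exact results are classical for invariant models and for a few models with a one-dimensional sufficient statistic \citep{CP1934,Lindley1958}. They include the flat-prior upper limit for a single Poisson count with known background \citep{Helene1983,Zech1989}.
\item For the three problems above, the support has been numerical. \citet{Heinrich2004} observe that flat priors overcover in the single-count version of the first, and \citet{Lyons2008} lists the choice of priors with good coverage among the open statistical issues of particle physics. \citet{FPB2015} and \citet{BFG2023} treat binomial versions of the other two by \emph{melding} one-sample confidence distributions, and check coverage by computation.
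\end{itemize}

The closest finite-sample theorem is due to \citet{VT2026}, who proved the conjecture of \citet{Gaffke2005} that a Dirichlet-weighted average gives a valid test for a nonnegative mean; see also \citet{Ming2026} and \citet{ZD2026}. In a Poisson limit their theorem bounds linear combinations of plain Poisson means, more tightly than ours does. Its statistic is a weighted average of the observations, and it does not address the posterior of a mixture likelihood. We borrow their strategy of dominating a product law by a mixture of laws carried by chains. The chains and the step that merges them are different here.

Write $\Pi(\cdot\mid X)$ for the joint posterior under the priors of Section~\ref{sec:post}, and $\boldsymbol\Theta$ for a draw from it. Our main result, Theorem~\ref{thm:main}, states that
\begin{equation}\label{eq:goal}
P_{\boldsymbol\theta}\Big\{\Pi\big(\mathbf c\cdot\boldsymbol\Theta\ge \mathbf c\cdot\boldsymbol\theta\mid X\big)\le\delta\Big\}\le\delta
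\qquad\text{for all }\boldsymbol\theta,\ \ \mathbf c\in[0,\infty)^M,\ \ \delta\in(0,1).
\end{equation}
This does not follow from calibration of the separate strata. Exactly calibrated posteriors can combine into a bound whose coverage tends to zero (Remark~\ref{rem:fail}). The argument proceeds as follows.
\begin{enumerate}
\item For one stratum we express the sampling law through a random increasing sequence of posteriors (Section~\ref{sec:single}).
\item We establish three structural properties of that sequence, and call a sequence with these properties a \emph{ladder} (Section~\ref{sec:structure}).
\item We merge two ladders into one, which gives \eqref{eq:goal} by induction on $M$ (Section~\ref{sec:general}).
\item We apply the result to the three problems above (Section~\ref{sec:apps}).
\end{enumerate}

\section{The special case of a single stratum}\label{sec:single}

\subsection{Reference posteriors}\label{sec:post}

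We allow four kinds of strata. In each, the parameter $\theta$ is oriented so that the bound we seek is an upper one.

\paragraph{Rare-signal stratum.}
We observe the points $x_1,\dots,x_n$ of a Poisson process with intensity $g+sf$ on a standard Borel space. Here $f$ is a probability density, $g\ge0$ is integrable, both are known, and $\theta=s\ge0$. A finite sample space gives a multichannel counting experiment. The prior is flat, so the posterior density is proportional to
\begin{equation}\label{eq:rare}
e^{-s}\prod_{i=1}^n\big(g(x_i)+sf(x_i)\big),\qquad s>0.
\end{equation}

\paragraph{Two-groups stratum.}
We observe $n$ independent draws from $wf+(1-w)g$, where $f$ and $g$ are the known densities of two distinct distributions and $\theta=w\in[0,1]$. Of the observations in the null-favouring set $\mathcal N=\{f<g\}$ we keep only their number $k$. Put
\[
\bar w=\frac{\int_{\mathcal N}g}{\int_{\mathcal N}(g-f)}\ \ge 1 .
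\]
The probability of $\mathcal N$ is proportional to $\bar w-w$, so the reduced model makes sense for all $w\in[0,\bar w]$. On this range we use the prior $dw/(\bar w-w)$. For $k\ge1$ the posterior density is proportional to
\begin{equation}\label{eq:two}
(\bar w-w)^{k-1}\prod_{x_i\notin\mathcal N}\big(g(x_i)+w\,[f(x_i)-g(x_i)]\big),\qquad 0<w<\bar w .
\end{equation}
For $k=0$ the posterior is defined to be the point mass at $\bar w$. It is not truncated at $1$. If $f$ and $g$ have disjoint supports, the stratum is binomial, $\bar w=1$, and \eqref{eq:two} is the upper Clopper--Pearson law $\Beta(n-k+1,k)$. Exchanging $f$ and $g$ gives a stratum of the same kind with $\theta=1-w$.

\paragraph{Control stratum.}
We observe $k\sim\mathrm{Poisson}(\epsilon)$, and $\theta=-\epsilon$. The prior is $d\epsilon/\epsilon$. The posterior of $\epsilon$ is $\Gam(k,1)$, read as the point mass at $0$ when $k=0$.

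\paragraph{Location stratum.}
We observe $\theta+Z$, where $Z$ has a known log-concave density. The prior is flat on $\R$.

\begin{remark}[Computation and information]\label{rem:cost}
Expanding the products shows that \eqref{eq:rare} is a finite mixture of Gamma laws and that \eqref{eq:two} is a rescaled finite mixture of Beta laws. The weights come from the $O(n^2)$ recurrence for elementary symmetric polynomials, as in \citet{Mesh2026}.

On $\mathcal N$ the score lies in $[-1/(1-w),0]$. Keeping only $k$ therefore loses at most $1/(4(1-w)^2)$ of Fisher information per observation. For comparison, the full information at $w=0$ is $e^{6.25}-1\approx517$ when $g=N(0,1)$ and $f=N(2.5,1)$. After $f$ and $g$ are exchanged, the loss at small $w$ can be much larger.
\end{remark}

\subsection{The posterior as the law of a jump time}

For the two mixture strata we construct a jump process $X(t)$ whose law at time $t$ is the sampling law at parameter $t$.
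\begin{itemize}
\item In a rare-signal stratum, $X(0)$ is the background process. Independent points with density $f$ are added at the times of a unit-rate Poisson process.
\item In a two-groups stratum, $X(0)$ is a sample from $g$. Each of its observations in $\mathcal N$ is replaced, at an independent uniform time in $[0,\bar w]$, by an independent draw from the density proportional to $(f-g)_+$. At time $w$ an observation then has density $g+w(f-g)$ outside $\mathcal N$, as required.
\end{itemize}
In both cases the jump rate from state $x$ at time $t$ factorises as $\kappa(x)q(t)$, where $q$ is the prior density. We have $\kappa=1$ in the first case and $\kappa=k$ in the second. The new state is drawn from a kernel $T(x,\cdot)$ that does not depend on $t$.

Let $X_0,X_1,\dots$ be the successive states, and let $\Pi_x$ be the posterior given $x$. A jump multiplies the posterior density by a nondecreasing function, or else moves all the mass to $\bar w$. Hence $\Pi_{X_j}$ increases stochastically with $j$.

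\begin{proposition}\label{prop:jump}
Fix $\theta$, and write $Q(x)=\Pi_x[\theta,\infty)$ and $Q(X_{-1})=0$. For every measurable $h\ge0$,
\begin{equation}\label{eq:rep}
\E_\theta\,h(X)=\E\sum_{j\ge0}h(X_j)\,\big[Q(X_j)-Q(X_{j-1})\big].
\end{equation}
\end{proposition}

\begin{proof}
By monotone convergence we may assume that $h$ is bounded and vanishes on data sets with more than $N$ points. All the sums below then have a bounded number of nonzero terms.

Let $\tau_j$ be the time at which the process leaves $X_j$. Put $\tau_{-1}=-\infty$, and put $\tau_j=\bar w$ for the final state of a two-groups stratum. Almost surely there is no jump at time $\theta$, so
\begin{equation}\label{eq:tele}
h(X(\theta))=\sum_{j\ge0}h(X_j)\big[\ind\{\tau_j\ge\theta\}-\ind\{\tau_{j-1}\ge\theta\}\big].
\end{equation}

Let $\phi\ge0$ vanish on final states. The compensation formula for jump processes \citep{Bremaud1981} gives the first and third equalities below, and Bayes' formula gives the second:
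\begin{align*}
\E\sum_j\phi(X_j)\ind\{\tau_j\ge\theta\}
&=\int \ind\{t\ge\theta\}\,\E_t\big[\kappa(X)\phi(X)\big]\,q(t)\,dt\\
&=\int \E_t\big[\kappa(X)\phi(X)Q(X)\big]\,q(t)\,dt
=\E\sum_j\phi(X_j)Q(X_j).
\end{align*}
At a final state both $\ind\{\tau_j\ge\theta\}$ and $Q(X_j)$ equal $1$. The two ends of the display therefore agree for every $\phi\ge0$.

Given $(X_j,\tau_j)$, the next state has law $T(X_j,\cdot)$. Take expectations in \eqref{eq:tele}, and apply the identity once with $\phi=h$ and once with $\phi=Th$, where $Th=0$ at final states. This gives \eqref{eq:rep}.
\end{proof}

For $h=\ind\{Q\le\delta\}$ the sum in \eqref{eq:rep} telescopes to at most $\delta$. This proves \eqref{eq:goal} for a single mixture stratum.

\begin{remark}[The role of the prior]\label{rem:prior}
The uniform prior on $[0,1]$ does not have this property. In a binomial stratum with no successes its upper bound $U$ solves $(1-U)^{n+1}=\delta$. As $w\downarrow U$, the probability of that outcome tends to $\delta^{n/(n+1)}>\delta$.

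In a rare-signal stratum, the flat prior cannot be replaced by a decreasing one. Let the prior density $q$ be bounded and continuous, and observe a single $\mathrm{Poisson}(cs)$ count. Calibration at the outcome zero requires
\[
\int_0^\infty e^{-ct}q(s+t)\,dt\ \ge\ \int_0^\infty e^{-ct}q(t)\,dt .
\]
If this holds for all exposures $c$, then $q(s)\ge q(0)$.
\end{remark}

\section{Structural properties of the exact posterior}\label{sec:structure}

For a law $A$ on $\R$ write $\bar A(t)=A[t,\infty)$. For finite measures $\alpha,\beta$ on $\R$ write $\alpha\preceq\beta$ if they have densities $\phi,\psi$, with respect to a common measure, such that
\[
\phi(t)\psi(t')\ge\phi(t')\psi(t)\qquad\text{whenever }t<t'.
\]
This is the likelihood-ratio order. We use two classical facts about it \citep{Karlin1968}, whose short proofs are recalled in Appendix~\ref{app:lr}.

\begin{lemma}\label{lem:lr}
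Let $\alpha\preceq\beta$.
\begin{enumerate}
\item[(i)] For every bounded measurable $r\ge0$ and every $t_0$,
\[
\int_{[t_0,\infty)}r\,d\beta\,\int r\,d\alpha\ \ge\ \int_{[t_0,\infty)}r\,d\alpha\,\int r\,d\beta .
\]
\item[(ii)] For every log-concave density $\rho$, we have $\alpha*\rho\preceq\beta*\rho$.
\end{enumerate}
\end{lemma}

\begin{definition}
A \emph{ladder} is a sequence of probability laws $(A_j)$ on $\R$, indexed by an interval of integers, such that
\begin{enumerate}
\item[(L1)] each $A_j$ has a log-concave density or is a point mass;
\item[(L2)] $A_{j-1}\preceq A_j$;
\item[(L3)] $A_{j-1}\preceq\big(\bar A_j(t)-\bar A_{j-1}(t)\big)\,dt$.
\end{enumerate}
Its \emph{weights} are $\mu_j=\bar A_j(0)-\bar A_{j-1}(0)$, where $\bar A_{j-1}(0)$ is read as $0$ if $j$ is the first index.
\end{definition}

By (L2) and Lemma~\ref{lem:lr}(i), the laws of a ladder increase stochastically. So the weights are nonnegative, and the right side of (L3) is a measure whose total mass is the difference of the two means. The quantity $\bar A_j(t)-\bar A_{j-1}(t)$ is the mass that crosses $t$ in one step. Thus (L3) says that mass moves at least as fast on the right as on the left.

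A ladder remains a ladder if all its members are translated by the same amount or scaled by the same positive factor. It also remains one if they are all convolved with the same log-concave density. This follows from Lemma~\ref{lem:lr}(ii) and the closure of log-concavity under convolution \citep{Prekopa1973}.

\begin{proposition}[Posteriors form ladders]\label{prop:ladder}
In a rare-signal or two-groups stratum, the sequence $(\Pi_{X_j})_{j\ge0}$ is almost surely a ladder.
\end{proposition}

\begin{proof}
Property (L1) is visible in \eqref{eq:rare} and \eqref{eq:two}. Property (L2) follows from the description of a jump given before Proposition~\ref{prop:jump}. It remains to prove (L3).

In the two-groups case rescale so that $\bar w=1$. Let $a$ be the posterior density before a jump, let $I$ be the interior of its support, and let $D(t)\ge0$ be the increase of the posterior tail at $t$. Both $a$ and $D$ vanish almost everywhere outside $I$. We must show that $D/a$ is nondecreasing on $I$.

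If $k=1$ in a two-groups stratum, the next posterior is the point mass at $1$. Then
\[
\frac{D(t)}{a(t)}=\int_0^\infty \frac{a(t-u)}{a(t)}\,du,
\]
which is nondecreasing because $a$ is log-concave.

In all other cases there are numbers $r_i\ge0$ for which one of the following holds:
\[
\begin{array}{lll}
I=(0,\infty), & \omega(t)=1, & a(t)\propto e^{-t}\prod_i(t+r_i);\\[3pt]
I=(0,1), & \omega(t)=1-t, & a(t)\propto(1-t)^{k-1}\prod_i(t+r_i),\quad k\ge2 .
\end{array}
\]
The density after the jump is $aL/\omega$ for an affine function $L$, so $D'=a(\omega-L)/\omega$. Moreover $\omega a'/a$ equals
\[
-1+\sum_i\frac1{t+r_i}\qquad\text{or}\qquad -(k-1)+\sum_i\Big(\frac{1+r_i}{t+r_i}-1\Big),
\]
and is convex in both cases.

Fix $c>0$ and put $W=D-ca$. Then $W(0+)\le0$, the limit of $W$ at the right end of $I$ is $0$, and
\[
W'=\frac a\omega\Big(\omega-L-c\,\frac{\omega a'}{a}\Big).
\]
The bracket is concave, so $\{W'>0\}$ is an interval $I_+$, possibly empty.

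Suppose that $W(t_0)>0$. Then $I_+$ is nonempty and begins before $t_0$. Let $t>t_0$. If $t\in I_+$, then $W(t)\ge W(t_0)>0$. Otherwise $W$ is nonincreasing from $t$ onwards and tends to $0$, so $W(t)\ge0$.

We have shown that $D(t_0)/a(t_0)>c$ implies $D(t)/a(t)\ge c$ for all $t>t_0$. Since $c>0$ was arbitrary and $D\ge0$, the ratio $D/a$ is nondecreasing.
\end{proof}

The other two kinds of strata give deterministic ladders.

\begin{proposition}[Auxiliary ladders]\label{prop:aux}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\Gamma_k\sim\Gam(k,1)$, and for $k\ge0$ let $A_{-k}$ be the law of $\epsilon-\Gamma_k$. This is a ladder with weights $\mu_{-k}=e^{-\epsilon}\epsilon^k/k!$.
\item[(ii)] Let $Z$ have a log-concave density and let $u>0$. The laws $A_j$ of $ju-Z$, $j\in\mathbb Z$, form a ladder with weights $\mu_j=P\{(j-1)u<Z\le ju\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
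(i) Properties (L1) and (L2) are immediate from the Gamma densities. For $t\le\epsilon$,
\[
\bar A_{-k}(t)-\bar A_{-k-1}(t)=P\{\Gamma_k\le\epsilon-t\}-P\{\Gamma_{k+1}\le\epsilon-t\}
=e^{-(\epsilon-t)}\frac{(\epsilon-t)^k}{k!}.
\]
This is the density of $A_{-k-1}$, so the two measures in (L3) coincide. Setting $t=0$ gives the weights.

(ii) The point mass at $0$ precedes, in the order $\preceq$, both the point mass at $u$ and Lebesgue measure on $(0,u)$. Convolving these two relations with $A_{j-1}$ gives (L2) and (L3). The weights follow from $\bar A_j(0)=P\{Z\le ju\}$.
\end{proof}

\section{Generalization to $M$ strata}\label{sec:general}

\subsection{Merging two ladders}

Call a ladder \emph{regular} if it is finite and all its members have everywhere positive densities. A \emph{lower set} in a product of ordered sets is a set that is closed under decreasing any coordinate.

\begin{lemma}[Merging]\label{lem:merge}
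Let $(A_j)_{j=0}^J$ and $(B_k)_{k=0}^K$ be regular ladders with weights $\mu_j$ and $\nu_k$. There is a random path $(j_l,k_l)_{l\ge0}$ in the grid $\{0,\dots,J\}\times\{0,\dots,K\}$ with the following properties.
\begin{enumerate}
\item[(i)] The laws $C_l=A_{j_l}*B_{k_l}$ form a regular ladder.
\item[(ii)] If $\lambda_l$ denotes the weights of that ladder, then for every lower set $\mathcal D$ of the grid,
\begin{equation}\label{eq:dom}
\sum_{(j,k)\in\mathcal D}\mu_j\nu_k\ \le\ \E\sum_l\lambda_l\,\ind\{(j_l,k_l)\in\m\relax\mathcal D\}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a_j,b_k$ be the densities, and let $Y_j\sim A_j$ and $Z_k\sim B_k$ be independent. Define
\[
p(j,k)=P\{Y_j+Z_k\ge0\},\qquad H(j,k)=P\{Y_j\ge0,\ Y_j+Z_k\ge0\},
\]
\[
\sigma(j,k)=\frac{\int_0^\infty a_j(t)\,b_k(-t)\,dt}{\int_{\R}a_j(t)\,b_k(-t)\,dt}.
\]
Thus $\sigma(j,k)$ is the probability of $Y_j\ge0$ given $Y_j+Z_k=0$. By (L2) and Lemma~\ref{lem:lr}(i), it is nondecreasing in $j$ and nonincreasing in $k$.

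We adopt these boundary conventions. The quantities $p$, $H$ and $\bar B_k(0)$ are $0$ whenever an index equals $-1$. For $j,k\ge0$ put $\sigma(-1,k)=0$ and $\sigma(j,-1)=1$, and put $\sigma(-1,-1)=\tfrac12$. Let $\Delta_1$ and $\Delta_2$ denote backward differences in $j$ and $k$.

\smallskip\noindent\emph{The path.}
Draw one uniform variable $U$ on $(0,1)$ and start at $(0,0)$. From $(j,k)$, increase $j$ by one if $U>\sigma(j,k)$, and increase $k$ by one otherwise. Stop when the next step would leave the grid. Each step is a step of one ladder convolved with a fixed member of the other. This proves (i).

By induction on $j+k$ and the monotonicity of $\sigma$, the path visits $(j,k)$ exactly when $\sigma(j-1,k)<U\le\sigma(j,k-1)$. More precisely, for $(j,k)\ne(0,0)$ it arrives
\begin{align*}
\text{from }(j-1,k)\quad&\text{exactly when}\quad \sigma(j-1,k)<U\le\sigma(j-1,k-1),\\
\text{from }(j,k-1)\quad&\text{exactly when}\quad \sigma(j-1,k-1)<U\le\sigma(j,k-1).
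\end{align*}
The weight $\lambda_l$ is the increment of $p$ along the last step, and $\lambda_0=p(0,0)$. So the expected weight that the path places on $(j,k)$ is
\begin{equation}\label{eq:Lambda}
\begin{split}
\Lambda(j,k)={}&\big[\sigma(j-1,k-1)-\sigma(j-1,k)\big]\,\Delta_1p(j,k)\\
&+\big[\sigma(j,k-1)-\sigma(j-1,k-1)\big]\,\Delta_2p(j,k).
\end{split}
\end{equation}
This formula also holds at the origin.

\smallskip\noindent\emph{Two nonnegative fluxes.}
Put
\begin{align*}
\xi(j,k)&=\Delta_1H(j,k)-\mu_j\bar B_k(0)-\sigma(j-1,k)\,\Delta_1p(j,k),\\
\eta(j,k)&=\sigma(j,k-1)\,\Delta_2p(j,k)-\Delta_2H(j,k).
\end{align*}
By the conventions, $\xi(j,-1)=\eta(-1,k)=0$. We claim that $\xi\ge0$ and $\eta\ge0$ on the grid.

First, $\xi(0,k)=H(0,k)-P\{Y_0\ge0,\ Z_k\ge0\}\ge0$. For $j\ge1$, conditioning on $Z_k$ gives
\[
H(j,k)=\bar A_j(0)\bar B_k(0)+\int_0^\infty\bar A_j(t)\,b_k(-t)\,dt,
\qquad
p(j,k)=\int_{\R}\bar A_j(t)\,b_k(-t)\,dt .
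\]
With $d=\bar A_j-\bar A_{j-1}$ we obtain
\[
\xi(j,k)=\int_0^\infty d(t)\,b_k(-t)\,dt-\sigma(j-1,k)\int_{\R}d(t)\,b_k(-t)\,dt .
\]
This is nonnegative by (L3) and Lemma~\ref{lem:lr}(i), applied with $r(t)=b_k(-t)$.

Next, $\eta(j,0)=p(j,0)-H(j,0)\ge0$. For $k\ge1$, conditioning on $Y_j$ gives
\[
p(j,k)-H(j,k)=\int_0^\infty\bar B_k(t)\,a_j(-t)\,dt,
\qquad
p(j,k)=\int_{\R}\bar B_k(t)\,a_j(-t)\,dt .
\]
With $e=\bar B_k-\bar B_{k-1}$ we obtain
\[
\eta(j,k)=\int_0^\infty e(t)\,a_j(-t)\,dt-\big[1-\sigma(j,k-1)\big]\int_{\R}e(t)\,a_j(-t)\,dt .
\]
Here $1-\sigma(j,k-1)$ is the fraction of the mass of $b_{k-1}(t)\,a_j(-t)\,dt$ that lies on $(0,\infty)$. Hence $\eta(j,k)\ge0$, again by (L3) and Lemma~\ref{lem:lr}(i).

\smallskip\noindent\emph{Summation.}
In $\Delta_2\xi+\Delta_1\eta$ the mixed differences of $H$ cancel. What remains at $(j,k)$ is
\begin{multline*}
-\mu_j\nu_k-\sigma(j-1,k)\,\Delta_1p(j,k)+\sigma(j,k-1)\,\Delta_2p(j,k)\\
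+\sigma(j-1,k-1)\big[\Delta_1p(j,k-1)-\Delta_2p(j-1,k)\big].
\end{multline*}
The last bracket equals $p(j,k-1)-p(j-1,k)=\Delta_1p(j,k)-\Delta_2p(j,k)$. Comparison with \eqref{eq:Lambda} gives
\[
\Lambda(j,k)-\mu_j\nu_k=\Delta_2\xi(j,k)+\Delta_1\eta(j,k).
\]
Sum this identity over $\mathcal D$. For each fixed $j$, the first term on the right telescopes to the value of $\xi$ at the last point of that column in $\mathcal D$. For each fixed $k$, the second telescopes to the value of $\eta$ at the last point of that row. All these values are nonnegative, which proves \eqref{eq:dom}.
\end{proof}

The law of the path does not depend on $\mathcal D$, so the lemma can be iterated.

\begin{theorem}[Calibration of sums]\label{thm:sums}
Let $(A^m_j)_j$, $m=1,\dots,M$, be ladders with weights $\mu^m_j$. For a vector $\mathbf j$ of indices put $p(\mathbf j)=(A^1_{j_1}*\dots*A^M_{j_M})[0,\infty)$. Then for every $\delta\in(0,1)$,
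\begin{equation}\label{eq:sums}
\sum_{\mathbf j:\ p(\mathbf j)\le\delta}\ \prod_{m=1}^M\mu^m_{j_m}\ \le\ \delta .
\end{equation}
\end{theorem}

\begin{proof}
Suppose first that the ladders are regular. We use induction on $M$. For $M=1$ the sum telescopes to at most $\delta$.

Let $M\ge2$. The function $p$ is nondecreasing in each index. So for fixed $j_3,\dots,j_M$ the pairs $(j_1,j_2)$ with $p(\mathbf j)\le\delta$ form a lower set. Apply \eqref{eq:dom} to it, multiply by $\prod_{m\ge3}\mu^m_{j_m}$, and sum over $j_3,\dots,j_M$. This bounds the left side of \eqref{eq:sums} by the expectation of the same expression for the $M-1$ regular ladders $C,A^3,\dots,A^M$. By induction it is at most $\delta$.

Next let the ladders be finite but not necessarily regular. Convolving every member with the Gaussian law $N(u,u^4)$ makes them regular. For any law $A$ and any fixed integer $r\ge1$, dominated convergence gives
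\[
\big(A*N(ru,ru^4)\big)[0,\infty)\longrightarrow A[0,\infty)\qquad(u\downarrow0),
\]
even if $A$ has an atom at $0$. Hence all the weights and all the values $p(\mathbf j)$ converge to the original ones. Apply the regular case at a level $\delta'>\delta$, let $u\downarrow0$, and then let $\delta'\downarrow\delta$.

Finally, restricting a ladder to a finite interval of indices can only increase the first weight in that interval, and it leaves the others unchanged. So every finite partial sum of \eqref{eq:sums} is at most $\delta$.
\end{proof}

\subsection{The general coverage theorem}

\begin{theorem}[Coverage with nuisance parameters]\label{thm:main}
Let the data $X$ consist of $M$ independent strata, each of one of the four kinds in Section~\ref{sec:post}. Let $\Pi(\cdot\mid X)$ be the product of their posteriors. For every parameter vector $\boldsymbol\theta$ and every $\delta\in(0,1)$ the following hold.
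\begin{enumerate}
\item[(i)] Inequality \eqref{eq:goal} holds for every $\mathbf c\in[0,\infty)^M$. In particular, the posterior $(1-\delta)$-quantile of $\mathbf c\cdot\boldsymbol\Theta$ is at least $\mathbf c\cdot\boldsymbol\theta$ with probability at least $1-\delta$.
\item[(ii)] For every open convex lower set $S\subset\R^M$ with $\boldsymbol\theta\notin S$,
\[
P_{\boldsymbol\theta}\big\{\Pi(S\mid X)\ge1-\delta\big\}\le\delta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The case $\mathbf c=0$ is trivial. Otherwise discard the strata with $c_m=0$, and write $p(X)=\Pi(\mathbf c\cdot\boldsymbol\Theta\ge\mathbf c\cdot\boldsymbol\theta\mid X)$.

Suppose first that there is no location stratum. For each mixture stratum draw the sequence of states in Proposition~\ref{prop:jump}, independently across strata. Let $A^m_j$ be the posterior law of $c_m(\Theta_m-\theta_m)$ at the $j$-th state. By Proposition~\ref{prop:ladder} this is a ladder, and its weights are exactly the increments in \eqref{eq:rep}.

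For a control stratum use the ladder of Proposition~\ref{prop:aux}(i), scaled by $c_m$. Its members are again the posterior laws of $c_m(\Theta_m-\theta_m)$, and its weights are the sampling probabilities.

Apply \eqref{eq:rep} to one mixture stratum at a time. Tonelli's theorem and Theorem~\ref{thm:sums} give
\[
P_{\boldsymbol\theta}\{p(X)\le\delta\}
=\E\sum_{\mathbf j:\ p(\mathbf j)\le\delta}\ \prod_m\mu^m_{j_m}\ \le\ \delta .
\]

In a location stratum, the posterior law of $\Theta_m-\theta_m$ is the conditional law of $Z-Z'$ given $Z$, where $Z'$ is an independent copy of $Z$. Round $Z$ up to a multiple of $u=2^{-r}$ in every such stratum, and let $p_r(X)$ be the resulting value of $p(X)$. Proposition~\ref{prop:aux}(ii) supplies ladders for the rounded strata, so the argument above gives $P\{p_r(X)\le\delta'\}\le\delta'$ for every $\delta'$. Since $p_r(X)\downarrow p(X)$, it follows that $P\{p(X)\le\delta\}\le\delta'$ for every $\delta'>\delta$. This proves \eqref{eq:goal}.

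If the $(1-\delta)$-quantile is smaller than $\mathbf c\cdot\boldsymbol\theta$, then $p(X)\le\delta$. This proves the coverage statement.

(ii) We may assume that $S$ is nonempty. By separation there is $\mathbf c\ne0$ with $\mathbf c\cdot\mathbf v<\mathbf c\cdot\boldsymbol\theta$ for all $\mathbf v\in S$. Since $S$ is a lower set, $\mathbf c\ge0$. Now $\Pi(S\mid X)\le1-p(X)$, and (i) applies.
\end{proof}

Part (ii) gives coverage of posterior upper bounds for every nondecreasing convex function on $\R^M$, such as $\max_m\theta_m$. The right side of \eqref{eq:goal} cannot be lowered, because $p(X)$ is exactly uniform when all strata are location strata.

\begin{remark}[Separate calibration is not enough]\label{rem:fail}
Let $T_m$ be exponential with rate $r_m$, and use the prior $dr_m/r_m$. The posterior is the law of $E_m/T_m$, with $E_m$ standard exponential, and it is exactly calibrated. These posteriors are also log-concave and ordered by likelihood ratio.

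Now take all $r_m=1$. Since $\E[E_m/T_m]=\infty$, the false hypothesis $\sum_mr_m>M$ has posterior probability tending to $1$ in probability as $M\to\infty$. So the coverage of the posterior upper bound for $\sum_m\theta_m$, with $\theta_m=-r_m$, tends to zero. The only ladder property that fails here is (L3).
\end{remark}

\section{Applications}\label{sec:apps}

\subsection{Application I: a rare signal with unknown efficiency}

\begin{corollary}\label{cor:eff}
Observe a Poisson process with intensity $g+\epsilon sf$, where $f$ and $g$ are as in a rare-signal stratum. Independently observe $k\sim\mathrm{Poisson}(\gamma\epsilon)$, with $\gamma>0$ known. Let $U$ be the posterior $(1-\delta)$-quantile of $s$ under the flat prior $ds\,d\epsilon$, with $U=\infty$ if $k=0$. Then
\[
P_{s,\epsilon}\{s\le U\}\ge1-\delta\qquad\text{for all }s\ge0\text{ and }\epsilon>0 .
\]
\end{corollary}

\begin{proof}
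Put $\lambda=\epsilon s$. Then $ds\,d\epsilon=d\lambda\,d\epsilon/\epsilon$. So for $k\ge1$ the posterior is that of a rare-signal stratum with parameter $\lambda$ together with a control stratum with parameter $-\gamma\epsilon$.

Let $s_0$ be the true value. If $U<s_0$, then the hypothesis $\lambda-s_0\epsilon<0$ has posterior probability at least $1-\delta$. This hypothesis is a false open lower half-space, so Theorem~\ref{thm:main}(ii) applies.
\end{proof}

When the sample space has one point, this is the procedure whose overcoverage \citet{Heinrich2004} observed numerically. The corollary establishes it for any number of channels and for unbinned data, whatever the signal and background shapes.

\subsection{Application II: contrasts of prevalences}

For a two-groups stratum let $W^+$ have the posterior \eqref{eq:two}. Let $1-W^-$ have the posterior of $1-w$ that is obtained by exchanging $f$ and $g$.

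\begin{corollary}\label{cor:contrast}
Consider $M$ independent two-groups strata with arbitrary sizes and arbitrary components $f_m,g_m$, and let $\mathbf c\in\R^M$. Given the data, take the variables $W^\pm_m$ independent across strata. Let $L$ be the $\delta/2$-quantile of the first sum below, and $U$ the $(1-\delta/2)$-quantile of the second:
\[
\sum_{c_m>0}c_mW_m^-+\sum_{c_m<0}c_mW_m^+,
\qquad\qquad
\sum_{c_m>0}c_mW_m^++\sum_{c_m<0}c_mW_m^- .
\]
Then $P_{\mathbf w}\{L\le\mathbf c\cdot\mathbf w\le U\}\ge1-\delta$ for every $\mathbf w\in[0,1]^M$.
\end{corollary}

\begin{proof}
For $U$, apply Theorem~\ref{thm:main}(i) at level $\delta/2$ with coefficients $|c_m|$. Take $\theta_m=w_m$ where $c_m>0$, and $\theta_m=1-w_m$ where $c_m<0$. For $L$, apply \eqref{eq:goal} in the same way to $-\mathbf c$.
\end{proof}

For two binomial strata and $\mathbf c=(1,-1)$, this is the melded interval of \citet{FPB2015} for a difference of proportions. Their interval for a ratio is covered too, because $w_1/w_2<r$ is the linear hypothesis $w_1-rw_2<0$. Both therefore have the guaranteed coverage that their numerical studies suggested.

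\subsection{Application III: components learned from labelled samples}

Suppose a binary marker is positive with unknown probability $\phi_1$ under the signal component and $\phi_0$ under the null. We observe three independent binomial counts. Two come from labelled samples and have success probabilities $\phi_1$ and $\phi_0$. The third comes from the mixture and has success probability $\phi=w\phi_1+(1-w)\phi_0$.

For $x$ successes in $n$ trials, let $B^+\sim\Beta(x+1,n-x)$ and $B^-\sim\Beta(x,n-x+1)$, with the usual point masses when a parameter vanishes. Use the subscripts $1$ and $0$ for the labelled samples, and take the variables of different samples independent given the data. Define
\[
p^+(v)=P\{B^+\ge vB_1^-+(1-v)B_0^-\mid X\},\qquad
p^-(v)=P\{B^-\le vB_1^++(1-v)B_0^+\mid X\}.
\]

\begin{corollary}\label{cor:labels}
The set $\{v\in[0,1]:\ p^+(v)>\delta/2,\ p^-(v)>\delta/2\}$ contains $w$ with probability at least $1-\delta$. This holds for all $w,\phi_0,\phi_1\in[0,1]$ and all three sample sizes.
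\end{corollary}

\begin{proof}
At the true $w$ we have $\phi-w\phi_1-(1-w)\phi_0=0$. For $p^+(w)$, apply \eqref{eq:goal} with $\mathbf c=(1,w,1-w)$ and $\boldsymbol\theta=(\phi,1-\phi_1,1-\phi_0)$. For $p^-(w)$, use the same $\mathbf c$ and $\boldsymbol\theta=(1-\phi,\phi_1,\phi_0)$.
\end{proof}

\citet{BFG2023} build their prevalence intervals for imperfect assays from the same Beta variables. Corollary~\ref{cor:labels} is a test-inversion form of that construction with a proved guarantee.

\section{Conclusion}

One-sided posterior bounds for mixture weights and signal rates keep their frequentist coverage when independent strata are combined. The guarantee holds at every sample size and every value of the nuisance parameters. Its source is a structural property of the exact posterior: each jump in the signal direction moves mass at least as fast on the right as on the left. This property survives convolution, and so the strata can be merged one at a time.

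The theorem has limits, and they mark what remains open.
\begin{itemize}
\item In a fixed-size stratum the observations on one side of $f=g$ are pooled. We do not know whether a comparable theorem holds without pooling. Rare-signal strata use the full likelihood, but they enter only with nonnegative coefficients.
\item Each parameter must belong to its own stratum. An unknown background level that is fitted from the same events as the signal is not covered.
\item The priors do not shrink the strata towards one another. With many very small strata the bounds are valid but can be wide.
\end{itemize}

\appendix
\section{Proof of the likelihood-ratio facts}\label{app:lr}

\begin{proof}[Proof of Lemma~\ref{lem:lr}]
Let $\phi,\psi$ be the densities in the definition of $\preceq$, taken with respect to a measure $m$.

(i) Multiply $\phi(t)\psi(t')\ge\phi(t')\psi(t)$ by $r(t)r(t')$ and integrate over $t<t_0\le t'$. Then add $\int_{[t_0,\infty)}r\,d\alpha\int_{[t_0,\infty)}r\,d\beta$ to both sides.

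(ii) Let $\Phi$ and $\Psi$ be the densities of $\alpha*\rho$ and $\beta*\rho$. For $t<t'$, the difference $\Phi(t)\Psi(t')-\Phi(t')\Psi(t)$ equals
\[
\iint_{y<y'}\big[\rho(t-y)\rho(t'-y')-\rho(t-y')\rho(t'-y)\big]
\big[\phi(y)\psi(y')-\phi(y')\psi(y)\big]\,m(dy)\,m(dy').
\]
The second bracket is nonnegative by assumption. The points $t-y$ and $t'-y'$ lie between $t-y'$ and $t'-y$, and the two pairs have the same sum. So the first bracket is nonnegative by log-concavity.
\end{proof}

\end{document}
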